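\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[T1]{fontenc}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\Pr}{\mathbb{P}}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cond}[prop]{Condition}
\newtheorem{lem}[prop]{Lemma}
\numberwithin{equation}{section}

\title{Combining dependent bootstrap tests: validity for all strictly monotone combining functions and sharp growth conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\"ucher, Fermanian and Kojadinovic showed that their procedure for combining dependent bootstrap tests is asymptotically valid if the weak limit of the combined statistic has a continuous distribution function. For their own tests of stationarity, they left this property as a conjecture. We prove it whenever the component limits are non-degenerate seminorms of a Gaussian element, and we show that the procedure is then valid uniformly over all strictly monotone combining functions. Next, we bound the level error in finite samples. For $r$ seminorms of a $d$-dimensional Gaussian vector and a distributional approximation of accuracy $\delta$, the bound is of order $(r^{3/2}\delta\log d)^{1/2}$, up to powers of $\log(1/\delta)$. Two constructions show that neither the power $3/2$ nor the factor $\log d$ can be improved.
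\end{abstract}

\section{Introduction}

A hypothesis such as stationarity can fail in many ways, so it is often assessed by several tests run on the same data. The methods for merging the resulting dependent p-values fall broadly into two groups. Those in the first group do not estimate the dependence. They rely on worst-case bounds (Vovk and Wang, 2020) or on approximations valid at vanishing significance levels (Liu and Xie, 2020; Yang and Xue, 2026). Those in the second group reproduce the dependence by resampling and aim at an exact level (Westfall and Young, 1993; Pesarin, 2001).

A general bootstrap procedure of the second kind was proposed by B\"ucher, Fermanian and Kojadinovic (2019), henceforth BFK. It merges $r$ bootstrap p-values through a decreasing function $\psi$ and calibrates the result with the same replicates. According to Proposition~2.1 of BFK, the global p-value is asymptotically uniform when $r$ and a continuous $\psi$ are fixed, the bootstrap is jointly consistent, and the weak limit $W$ of the combined statistic has a continuous distribution function (d.f.). The last assumption was not verified for the tests that motivated the procedure. The obstacle, explained in Section~3.3 of BFK, is that $W$ is not a convex functional of the underlying Gaussian process, so that the classical results surveyed by Davydov and Lifshits (1984) do not apply. BFK conjectured that continuity holds outside pathological situations.

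The closest later result that we know of is Proposition~B.9 of B\"ucher, Choi, Effertz and Volgushev (2026). It gives a finite-sample guarantee on the level when the p-values are combined through their minimum. In that case, the acceptance region is an orthant in the space of the component statistics. For a general $\psi$, it can be an essentially arbitrary lower set. Existing Gaussian anti-concentration bounds concern convex sets and maxima (Nazarov, 2003; Chernozhukov, Chetverikov and Kato, 2015; Chernozhukov and Koike, 2026) or special functionals such as order statistics (Kozbur, 2021), and do not cover such regions.

Our main tool is a bound on the probability that a vector of convex functionals of a Gaussian element falls near the boundary of an arbitrary lower set. It leads to three improvements of Proposition~2.1 of BFK. First, when the component limits are Gaussian seminorms, the assumption on $W$ can be deleted and the conclusion holds uniformly in $\psi$. This settles the conjecture. Second, the limit statement can be replaced by an explicit inequality, which needs no weak limit and allows $r$ to grow. Third, the resulting growth conditions are sharp: if the distributional approximations have accuracy $\delta$, then about $\delta^{-2/3}$ tests can be combined, and in general no more.

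Section~\ref{sec:asym} recalls the procedure and states the asymptotic result. The finite-sample bound and its sharpness are the subject of Section~\ref{sec:finite}. Section~\ref{sec:stat} returns to testing stationarity, and Section~\ref{sec:conc} lists what remains open. Facts on Gaussian measures are gathered in Appendix~\ref{app:aux} and the proofs in Appendix~\ref{app:proofs}.

Throughout, `$\leadsto$' stands for weak convergence, $|\cdot|$ for the Euclidean norm, and $\Phi$ and $\phi$ for the standard normal d.f.\ and density. Inequalities between vectors are componentwise. For $\bm p\in\R^r$ and $t\in\R$, the vector $\bm p+t$ is obtained by adding $t$ to every component. A \emph{lower set} is a Borel set $A\subset\R^r$ such that $\bm p'\le\bm p$ and $\bm p\in A$ imply $\bm p'\in A$. Results of BFK are numbered as in the arXiv version.

\section{Asymptotic validity of the combining procedure}
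\label{sec:asym}

Let $\bm T_n=\bm T_n^{[0]}=(T_{n,1},\dots,T_{n,r})$ be statistics of right-tailed tests computed from data $\bm X_n$. Let $\bm T_n^{[1]},\dots,\bm T_n^{[M]}$ be bootstrap replicates that are independent and identically distributed (i.i.d.) given $\bm X_n$. We call such a collection a \emph{scheme}. All probabilities are computed under the global null hypothesis. Given $\psi:(0,1)^r\to\R$, the procedure of BFK forms, for $i\in\{0,\dots,M\}$,
\begin{equation}
\label{eq:pij}
\hat p_j^{[i]}=\frac1{M+1}\Big\{\frac12+\sum_{k=1}^M\1\big(T_{n,j}^{[k]}\ge T_{n,j}^{[i]}\big)\Big\},
\qquad
\hat W^{[i]}=\psi\big(\hat p_1^{[i]},\dots,\hat p_r^{[i]}\big),
\end{equation}
and returns the global p-value $\hat p_\psi=M^{-1}\sum_{k=1}^M\1(\hat W^{[k]}\ge\hat W^{[0]})$. We measure its level error and its excess level by
\[
\Delta(\psi)=\sup_{\alpha\in[0,1]}|\Pr(\hat p_\psi\le\alpha)-\alpha|,
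\qquad
\Delta^+(\psi)=\sup_{\alpha\in[0,1]}\{\Pr(\hat p_\psi\le\alpha)-\alpha\}.
\]

Let $\Psi_r$ be the class of Borel functions $\psi:(0,1)^r\to\R$ that are non-increasing in each argument and satisfy $\psi(\bm p)>\psi(\bm p')$ whenever $p_j<p_j'$ for all $j$. Continuity is not required. The class contains the weighted Fisher and Stouffer functions used in BFK, as well as the minimum, Simes, harmonic mean and Cauchy rules, with suitable signs.

The scheme will be compared with a \emph{reference vector} $\bm T=(T_1,\dots,T_r)$ having continuous marginal d.f.s $F_1,\dots,F_r$. Put
\[
\bar{\bm F}(\bm t)=\big(1-F_1(t_1),\dots,1-F_r(t_r)\big),\qquad \bm P=\bar{\bm F}(\bm T),\qquad W=\psi(\bm P).
\]
The following condition does not involve $\psi$.

\begin{cond}
\label{cond:gauss}
There are a centered Gaussian element $Z$ of a separable Banach space, continuous convex functions $f_j$ and strictly increasing functions $g_j$ such that $T_j=g_j\{f_j(Z)\}$, $j\in\{1,\dots,r\}$. The $F_j$ are continuous and, for every $\eta\in(0,1)$,
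\[
c(\eta)=\Pr\{F_1(T_1)\le\eta,\dots,F_r(T_r)\le\eta\}>0.
\]
\end{cond}

We speak of the \emph{seminorm case} when $T_j=g_j\{f_j(Z)\}$ for continuous seminorms $f_j$ with $\Pr\{f_j(Z)>0\}>0$. Condition~\ref{cond:gauss} then holds automatically (Lemma~\ref{lem:semi}). This case includes the usual limits of Wald, Kolmogorov--Smirnov, Cram\'er--von Mises and cumulative sum (CUSUM) statistics. The law of $\bm T$ is allowed to be singular.

\begin{prop}
\label{prop:main}
Let $r$ be fixed and $M=M_n\to\infty$. Suppose that
\begin{equation}
\label{eq:joint}
(\bm T_n,\bm T_n^{[1]},\bm T_n^{[2]})\leadsto(\bm T,\bm T^{[1]},\bm T^{[2]}),
\end{equation}
where the three limits are i.i.d.\ and $\bm T$ satisfies Condition~\ref{cond:gauss}. Then $W$ has a continuous d.f.\ for every $\psi\in\Psi_r$, and
\[
\sup_{\psi\in\Psi_r}\Delta(\psi)\to0 .
\]
\end{prop}

Hypothesis~\eqref{eq:joint} is the bootstrap consistency assumption of BFK. Under Condition~\ref{cond:gauss}, all the conclusions of their Proposition~2.1 therefore hold for every continuous $\psi\in\Psi_r$. By uniformity, the weights, and even the type of combining function, may also vary with $n$ in any deterministic way.

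\section{A finite-sample bound on the level error}
\label{sec:finite}

In this section, $\bm T$ need not be a weak limit, and both $\bm T$ and $r$ may depend on $n$.

\subsection{Reduction to the boundaries of lower sets}

Call two laws on $\R^r$ \emph{$\delta$-close} if they have a coupling $(\bm Y,\bm Y')$ with $\Pr(\|\bm Y-\bm Y'\|_\infty>\delta)\le\delta$. By Strassen (1965), this means that their Prokhorov distance for the maximum norm is at most $\delta$.

\begin{cond}[accuracy $\delta$]
\label{cond:acc}
The law of $\bar{\bm F}(\bm T_n)$ is $\delta$-close to that of $\bm P$. With probability at least $1-\delta$, so is the conditional law of $\bar{\bm F}(\bm T_n^{[1]})$ given $\bm X_n$.
\end{cond}

The Monte Carlo error and the total error will enter through
\[
\tau=\{M^{-1}\log(6rM)\}^{1/2},\qquad \eps=3\delta+2\tau .
\]
Extend a non-increasing $\psi$ to $\R^r$ by setting $\psi(\bm p)=\infty$ if $\min_jp_j\le0$, and $\psi(\bm p)=-\infty$ at the other points outside $(0,1)^r$. The extension is again non-increasing. For $t>0$, let
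\[
\omega_\psi(t)=\sup_{x\in\R}\Pr\{\psi(\bm P+t)\le x\le\psi(\bm P-t)\},
\qquad
\omega(t)=\sup_A\Pr(\bm P-t\in A,\ \bm P+t\notin A),
\]
where $A$ ranges over all lower sets. The next result uses no Gaussian structure.

\begin{prop}
\label{prop:red}
Let $\bm T$ have continuous marginal d.f.s.
\begin{enumerate}[(i)]
\item Under Condition~\ref{cond:acc}, $\Delta(\psi)\le\eps+\omega_\psi(\eps)$ for every non-increasing Borel function $\psi$. Moreover, $\omega_\psi(t)\le\omega(2t)$ for all $t>0$ and $\psi\in\Psi_r$.
\item If $\tau<\delta/8$, there are a scheme of accuracy $\delta$ and a continuous $\psi\in\Psi_r$ such that $\Delta^+(\psi)\ge\omega(\delta/4)-r\delta-3\tau$.
\end{enumerate}
\end{prop}

If $\psi$ and the d.f.\ of $W$ are continuous, then $\omega_\psi(t)\to0$ as $t\downarrow0$. Part~(i) is thus a quantitative form of the result of BFK on the global p-value. Part~(ii) shows that $\omega$ is the quantity that has to be controlled. For instance, $\bm T=(Z,-Z)$ with $Z$ standard normal gives $\omega\equiv1$, so the requirement $c(\eta)>0$ cannot simply be dropped from Condition~\ref{cond:gauss}.

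\subsection{Bounds for convex functionals of a Gaussian element}

Under Condition~\ref{cond:gauss}, the quantile function $q_j$ of $f_j(Z)$ is strictly increasing. Hence, for $\eta\in(0,1/5)$,
\[
\Lambda(\eta)=\max_{1\le j\le r}\log\frac{q_j(1-\eta)-q_j(\eta)}{q_j(2\eta)-q_j(\eta)}\in(0,\infty).
\]

\begin{prop}
\label{prop:bound}
\begin{enumerate}[(i)]
\item Under Condition~\ref{cond:gauss}, for $0<t\le\eta<1/5$,
\begin{equation}
\label{eq:anti}
\omega(t)\le5r\eta+4\{rt\Lambda(\eta)\}^{1/2}\{-\log c(\eta)\}^{1/4}.
\end{equation}
\item In the seminorm case with $Z$ in $\R^d$, if Condition~\ref{cond:acc} holds and $\eps<1/10$, then
\begin{equation}
\label{eq:finite}
\sup_{\psi\in\Psi_r}\Delta(\psi)\le20\,\big\{r^{3/2}\eps\log(d/\eps)\big\}^{1/2}\{\log(1/\eps)\}^{1/4}.
\end{equation}
\item Along any sequence of problems as in (ii) with $r$ fixed and $\eps\log(2d)\to0$, the left-hand side of~\eqref{eq:finite} tends to zero.
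\end{enumerate}
\end{prop}

The bound~\eqref{eq:finite} depends neither on the covariance matrix of $Z$ nor on the seminorms. We give two ways of verifying Condition~\ref{cond:acc}. The first starts from Kolmogorov distances, as in BFK, and is meant for bounded $r$. The second gives an accuracy that is free of $r$.

\begin{prop}
\label{prop:check}
\begin{enumerate}[(i)]
\item Suppose that the d.f.\ of $\bm T_n$ is uniformly within $\rho>0$ of that of $\bm T$, and that the same holds for the conditional d.f.\ of $\bm T_n^{[1]}$ with probability at least $1-\rho$. Then Condition~\ref{cond:acc} holds with $\delta=4\rho^{1/(r+1)}$.
\item Let $X_1,\dots,X_n$ be i.i.d.\ centered vectors in $\R^d$ with identity covariance matrix and $|X_i|\le\beta$. Let $\bm f=(f_1,\dots,f_r)$ consist of non-zero seminorms, $\bm T_n=\bm f(n^{-1/2}\sum_iX_i)$ and $\bm T_n^{[k]}=\bm f(n^{-1/2}\sum_i\xi_i^{[k]}X_i)$, where the multipliers are i.i.d.\ standard normal and independent of the data. Then Condition~\ref{cond:acc} holds for $\bm T=\bm f(Z)$, $Z\sim\mathcal N(0,I_d)$, with $\delta=\{25d^3\beta^2(1+\log n)^2/n\}^{1/4}$.
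\end{enumerate}
\end{prop}

In setting~(ii) with $d$ and $\beta$ fixed and $M\ge n$, for example, \eqref{eq:finite} justifies every combination of $r=O(n^a)$ seminorm tests with $a<1/6$.

\subsection{On the number of tests and the dimension}

Suppose that $M$ is large enough for $\tau=O(\delta)$. If $r\to\infty$ and $d$ is at most polynomial in $r$, then~\eqref{eq:finite} yields validity when $\delta(r\log r)^{3/2}\to0$. If $r$ is fixed, $\delta\log(2d)\to0$ is enough. The first condition is optimal up to logarithmic factors and the second is exactly optimal.

\begin{prop}
\label{prop:sharp}
\begin{enumerate}[(i)]
\item Let $r\to\infty$, $\delta=r^{-3/2}(\log r)^4$ and $\tau<\delta/8$. There are reference vectors in the seminorm case with $d\le r$, schemes of accuracy $\delta$ and continuous functions $\psi\in\Psi_r$ for which $\Delta^+(\psi)\to1$.
\item Let $r=2$ and let $\psi(\bm p)=-\log(p_1p_2)$ be Fisher's function. Let $\delta=\delta_n\to0$ and $d=d_n$ satisfy $\liminf_n\delta\log d>0$, and let $\tau\le\delta/100$. There are reference vectors in the seminorm case with $Z$ in $\R^d$ and schemes of accuracy $\delta$ for which $\liminf_n\Delta^+(\psi)>0$.
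\end{enumerate}
\end{prop}

In particular, no bound free of $d$ can replace~\eqref{eq:finite}, even for Fisher's combination of two tests.

\section{The rank-based combined test of stationarity}
\label{sec:stat}

Let $X_1,\dots,X_{n+h-1}$ come from a strictly stationary sequence with continuous marginal d.f.\ $G$, and let $C$ be the copula of $(X_1,\dots,X_h)$. Section~3 of BFK combines the CUSUM statistics
\begin{align*}
S_{n,C}&=\max_{1\le k<n}\frac{k^2(n-k)^2}{n^3}\int(C_{1:k}-C_{k+1:n})^2\,\dd C_{1:n},\\
S_{n,G}&=\max_{1\le k<n}\frac{k^2(n-k)^2}{n^3}\int(G_{1:k}-G_{k+1:n})^2\,\dd G_{1:n}.
\end{align*}
Here $G_{k:l}$ is the empirical d.f.\ of $X_k,\dots,X_l$, and $C_{k:l}$ is the empirical autocopula of the vectors $(X_i,\dots,X_{i+h-1})$, $k\le i\le l$. Both statistics are resampled with the same dependent multiplier sequences, as defined in Appendix~A of BFK, whose bandwidth $\ell_n$ diverges.

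We keep the assumptions of BFK. The strong mixing coefficients are $O(k^{-a})$ at lag $k$ for some $a>3+3h/2$. Each partial derivative $\dot C_j$ exists and is continuous on $\{\bm u\in[0,1]^h:0<u_j<1\}$, and is set to zero elsewhere. Finally, $\ell_n=O(n^{b})$ for some $b\in(0,1/2)$. Proposition~3.6 of BFK then states that~\eqref{eq:joint} holds for $\bm T_n=(S_{n,C},S_{n,G})$, with a limit denoted by $(S_C,S_G)$.

\begin{prop}
\label{prop:stat}
Under these assumptions, suppose that neither $S_C$ nor $S_G$ is almost surely zero. Then $W$ has a continuous d.f.\ for every $\psi\in\Psi_2$, and $\sup_{\psi\in\Psi_2}\Delta(\psi)\to0$ for every sequence $M_n\to\infty$.
\end{prop}

The proviso adds nothing to the framework of BFK: their Proposition~2.1 requires continuous marginal limits, and their Propositions~3.3 and~3.5 state that $S_C$ and $S_G$ are absolutely continuous. Their conjecture thus holds without exceptional cases. Proposition~\ref{prop:main} applies equally when the component limits are $\sup_s|B_j(s)|$ for non-degenerate, jointly Gaussian Brownian bridges $B_j$. This is the situation of the second-order CUSUM tests in Section~4 of BFK.

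\section{Concluding remarks}
\label{sec:conc}

Proposition~\ref{prop:sharp} concerns the worst case among schemes of a given accuracy. A particular bootstrap, or a particular rule such as the minimum, may tolerate many more tests. We have not closed the logarithmic gap in the condition on $r$, and we do not know whether the outer square root in~\eqref{eq:finite} is needed. An explicit rate for the tests of Section~\ref{sec:stat}, or a version with a growing number of lags, could be derived from~\eqref{eq:anti} given bounds on $\Lambda$ and on the accuracy of the dependent multiplier bootstrap. We have not established such bounds.

\appendix

\section{Auxiliary results on Gaussian measures}
\label{app:aux}

Let $\gamma$ be the law of a centered Gaussian element $Z$ of a separable Banach space. It charges every neighborhood of the origin, and $Z$ is the almost sure limit of linear images $Z_m$ of finite-dimensional standard normal vectors (Bogachev, 1998, Chapter~3). We use two inequalities.

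The \emph{Ehrhard--Borell inequality} (Ehrhard, 1983; Borell, 2003) states that, if $A_0,A_1,A_2$ are Borel sets of positive measure, $\theta\in(0,1)$ and $(1-\theta)A_0+\theta A_1\subset A_2$, then
\begin{equation}
\label{eq:EB}
\Phi^{-1}\{\gamma(A_2)\}\ge(1-\theta)\Phi^{-1}\{\gamma(A_0)\}+\theta\,\Phi^{-1}\{\gamma(A_1)\}.
\end{equation}
Borell proves it in finite dimension. To extend it, take $A_0$ and $A_1$ compact by inner regularity. Apply the inequality to the law of $Z_m$, the open $t$-neighborhoods of $A_0$ and $A_1$, and the closed $t$-neighborhood of $(1-\theta)A_0+\theta A_1$. Then let $m\to\infty$, using the portmanteau theorem, and let $t\downarrow0$.

The \emph{Gaussian correlation inequality} (Royen, 2014; see also Lata{\l}a and Matlak, 2017) states that, in finite dimension, $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ for closed symmetric convex sets $K,K'$. By separability and the Hahn--Banach theorem, a continuous seminorm has the form $\sup_m|\ell_m|$ for a sequence of continuous linear functionals. Induction and monotone convergence therefore give, for continuous seminorms $f_j$,
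\begin{equation}
\label{eq:GCI}
\Pr\{f_1(Z)\le b_1,\dots,f_r(Z)\le b_r\}\ge\prod_{j=1}^r\Pr\{f_j(Z)\le b_j\}.
\end{equation}

Deducing the regularity of the law of a single convex functional from a Brunn--Minkowski-type inequality is a classical idea (Hoffmann-J{\o}rgensen, Shepp and Dudley, 1979; Ehrhard, 1983). The next lemma applies it to non-convex sets defined by several functionals.

\begin{lem}
\label{lem:shift}
Let $f_1,\dots,f_r$ be continuous and convex, and let $\bm b\in\R^r$ be such that $K=\{z:f_j(z)\le b_j\text{ for all }j\}$ has measure $c>0$. On $O=\{z:f_j(z)>b_j\text{ for all }j\}$, define $\bm Y$ by $Y_j(z)=\log\{f_j(z)-b_j\}$. Then, for every lower set $B$ and every $s>0$,
\[
\Pr\{Z\in O,\ \bm Y(Z)\in B,\ \bm Y(Z)+s\notin B\}\le s\big\{1/4+(-\pi^{-1}\log c)^{1/2}\big\}.
\]
\end{lem}

\begin{proof}
For $v\ge0$, let $D_v=O^c\cup\{z\in O:\bm Y(z)+v\in B\}$. Then $K\subset D_s\subset D_0$, and the probability to be bounded is $\gamma(D_0)-\gamma(D_s)$. We claim that
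\begin{equation}
\label{eq:incl}
e^{-s}D_0+(1-e^{-s})K\subset D_s .
\end{equation}
Let $z=e^{-s}z_0+(1-e^{-s})z_1$ with $z_0\in D_0$ and $z_1\in K$. By convexity, $f_j(z)-b_j\le e^{-s}\{f_j(z_0)-b_j\}$ for all $j$. If $z\notin O$, then $z\in D_s$. If $z\in O$, then $z_0\in O$ and $\bm Y(z)+s\le\bm Y(z_0)\in B$, so again $z\in D_s$.

Put $a=\Phi^{-1}\{\gamma(D_0)\}$ and $k=\Phi^{-1}(c)\le a$. If $a=\infty$, then \eqref{eq:EB} and~\eqref{eq:incl} give $\gamma(D_s)=1$ and we are done. Otherwise, with $x_v=k+e^{-v}(a-k)$, they give
\[
\gamma(D_0)-\gamma(D_s)\le\Phi(x_0)-\Phi(x_s)=\int_0^s(x_v-k)\phi(x_v)\,\dd v .
\]
To conclude, use $x\phi(x)\le1/4$, $\phi\le(2\pi)^{-1/2}$ and $-k\le(-2\log c)^{1/2}$.
\end{proof}

\begin{lem}
\label{lem:semi}
In the seminorm case, Condition~\ref{cond:gauss} holds with $c(\eta)\ge\eta^r$. If $Z$ takes values in $\R^d$, then $\Lambda(\eta)\le\log(d\eta^{-5/2})$. If $Z\sim\mathcal N(0,I_d)$ and $T_j=f_j(Z)$, then $F_j\circ f_j$ is $d$-Lipschitz.
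\end{lem}

\begin{proof}
Fix $j$, write $f=f_j=\sup_m|\ell_m|$, and let $F$ and $q$ be the d.f.\ and the quantile function of $f(Z)$. Some $\ell_m(Z)$ has positive variance, so $\Pr\{f(Z)=0\}=0$. For $x>0$, apply Lemma~\ref{lem:shift} with $r=1$, $b=x/2$ and $B=(-\infty,\log(x/2)]$. This is allowed because $K$ is a neighborhood of the origin. Letting $s\downarrow0$ gives $\Pr\{f(Z)=x\}=0$. Hence $F$ is continuous, and \eqref{eq:GCI} with $b_j=q_j(\eta)$ gives $c(\eta)\ge\eta^r$.

In $\R^d$, we may assume that $Z\sim\mathcal N(0,I_d)$ after composing $f$ with a linear map. Let $L=\max_{|z|=1}f(z)>0$. A supporting functional at a maximizer provides a unit vector $v$ with $L|v^\top z|\le f(z)\le L|z|$ for all $z$. Therefore,
\begin{equation}
\label{eq:tails}
F(x)\le x/L,\qquad 1-F(x)\le L^2d/x^2,\qquad x>0 .
\end{equation}
Next, $\log f(Z)$ is the sum of the independent variables $\log|Z|$ and $\log f(Z/|Z|)$. The density of the former has maximum $2\{d/(2e)\}^{d/2}/\Gamma(d/2)$, which is at most $\sqrt d$ by Stirling's inequality. So $\log f(Z)$ has a density bounded by $\sqrt d$, and $\log\{q(2\eta)/q(\eta)\}\ge\eta/\sqrt d$. Together with~\eqref{eq:tails}, this gives
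\[
q(2\eta)-q(\eta)\ge q(\eta)\eta/\sqrt d\ge L\eta^2/\sqrt d,\qquad q(1-\eta)\le L(d/\eta)^{1/2},
\]
and the bound on $\Lambda$ follows. Finally, a change of variables shows that $F(\lambda x)\le\lambda^dF(x)$ for $\lambda\ge1$. Thus the absolutely continuous function $F$ satisfies $F'(x)\le dF(x)/x\le d/L$ almost everywhere, while $f$ is $L$-Lipschitz.
\end{proof}

\section{Proofs}
\label{app:proofs}

We first treat Propositions~\ref{prop:red} and~\ref{prop:bound}, on which Proposition~\ref{prop:main} relies. By Massart (1990), the empirical d.f.\ of $M$ i.i.d.\ variables is uniformly within $\tau$ of their d.f.\ except on an event of probability at most $2e^{-2M\tau^2}$. The same then holds for left limits, and the variables may take infinite values. Our choice of $\tau$ ensures that
\begin{equation}
\label{eq:tau}
2(r+2)e^{-2M\tau^2}\le1/M\le\tau .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
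(i) Let $\bm Q^{[i]}=\bar{\bm F}(\bm T_n^{[i]})$ and $\kappa=2\delta+2\tau=\eps-\delta$. Consider the $r+2$ samples formed, for $k\in\{1,\dots,M\}$, by $Q_1^{[k]},\dots,Q_r^{[k]}$ and $\psi(\bm Q^{[k]}\pm\kappa)$. Let $\Omega$ be the event that the conditional law of $\bm Q^{[1]}$ is $\delta$-close to the law of $\bm P$ and that each of the $r+2$ empirical d.f.s is uniformly within $\tau$ of the corresponding conditional d.f. By~\eqref{eq:tau}, $\Pr(\Omega^c)\le\delta+\tau$.

On $\Omega$, the conditional d.f.\ of $Q_j^{[1]}$ and its left limit are within $2\delta$ of the identity on $[0,1]$. Moreover,
\[
\1(Q_j^{[k]}<Q_j^{[i]})\le\1(T_{n,j}^{[k]}\ge T_{n,j}^{[i]})\le\1(Q_j^{[k]}\le Q_j^{[i]}),
\]
and $\hat p_j^{[i]}$ in~\eqref{eq:pij} is within $1/M\le\tau$ of the average over $k$ of the middle term. Hence, on $\Omega$, $|\hat p_j^{[i]}-Q_j^{[i]}|\le\kappa$ for all $i$ and $j$, so that
\begin{equation}
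\label{eq:sand}
\psi(\bm Q^{[i]}+\kappa)\le\hat W^{[i]}\le\psi(\bm Q^{[i]}-\kappa),\qquad i\in\{0,\dots,M\}.
\end{equation}

Let $W^\pm=\psi(\bm P\mp\eps)$, $H^+(x)=\Pr(W^+\ge x)$ and $H^-(x)=\Pr(W^-\le x)$. Since $W^-\le W^+$, we have $H^+(x)+H^-(x)-1\le\omega_\psi(\eps)$ for real $x$. Note also that
\begin{equation}
\label{eq:coupl}
\|\bm Q-\bm P\|_\infty\le\delta\quad\Longrightarrow\quad W^-\le\psi(\bm Q+\kappa)\le\psi(\bm Q-\kappa)\le W^+ .
\end{equation}
By~\eqref{eq:sand}, \eqref{eq:coupl} and the definition of $\Omega$, we have on $\Omega$, simultaneously for all real $x$,
\[
1-H^-(x)-\delta-\tau\le\frac1M\sum_{k=1}^M\1(\hat W^{[k]}\ge x)\le H^+(x)+\delta+\tau .
\]
Take $x=\hat W^{[0]}$, and put $V^\pm=\psi(\bm Q^{[0]}\mp\kappa)$ and $w=\omega_\psi(\eps)+\delta+\tau$. Using~\eqref{eq:sand} for $i=0$, we obtain
\[
H^+(V^+)-w\le\hat p_\psi\le1-H^-(V^-)+w\qquad\text{on }\Omega .
\]
For $u\ge0$, we have $\Pr\{H^\pm(W^\pm)\le u\}\le u$. By~\eqref{eq:coupl} and the first part of Condition~\ref{cond:acc}, it follows that $\Pr\{H^\pm(V^\pm)\le u\}\le u+\delta$. Consequently,
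\[
\Pr(\hat p_\psi\le\alpha)\le\alpha+w+2\delta+\tau,\qquad
\Pr(\hat p_\psi>\alpha)\le1-\alpha+w+2\delta+\tau ,
\]
which is the first claim.

For the second, let $\psi\in\Psi_r$, $x\in\R$ and $A=\{\bm p\in\R^r:\psi(\bm p)\ge x\}$, a lower set. Suppose that $\bm P\in(0,1)^r$ and $\psi(\bm P+t)\le x\le\psi(\bm P-t)$. Then $\bm P-2t\in A$. Also, $\psi(\bm P+2t)$ is either $-\infty$ or strictly smaller than $\psi(\bm P+t)$, so $\bm P+2t\notin A$.

(ii) Consider the following scheme. The data consist of $\bm T$, and the replicates are independent copies of $\bm T$, independent of the data. If $\min_jP_j>\delta$, let $T_{n,j}=F_j^{-1}(1-P_j+\delta)$, so that $\bm Q^{[0]}=\bm P-\delta$. Otherwise, let $\bm T_n=\bm T$. This scheme has accuracy $\delta$. Let $\psi$ be any non-increasing Borel function on $\R^r$ that is finite on $(0,1)^r$. We claim that, for every $x\in\R$,
\begin{equation}
\label{eq:lower}
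\Delta^+(\psi)\ge\Pr\{\psi(\bm P-2\tau)<x\le\psi(\bm P-\delta+2\tau)\}-r\delta-2\tau .
\end{equation}
Let $\alpha=\min[1,\Pr\{\psi(\bm P-2\tau)\ge x\}+\tau]$. The replicates have exactly the law of $\bm T$. Hence, by the argument in~(i), there is an event of probability at least $1-\tau$ on which \eqref{eq:sand} holds with $\kappa=2\tau$ and $M^{-1}\sum_k\1(\hat W^{[k]}\ge x)\le\alpha$. If in addition $\min_jP_j>\delta$ and $\psi(\bm P-\delta+2\tau)\ge x$, then $\hat W^{[0]}\ge x$ and so $\hat p_\psi\le\alpha$. Thus
\[
\Pr(\hat p_\psi\le\alpha)\ge\Pr\{\psi(\bm P-\delta+2\tau)\ge x\}-r\delta-\tau .
\]
Subtracting $\alpha$ gives~\eqref{eq:lower}, because $\psi(\bm P-2\tau)\le\psi(\bm P-\delta+2\tau)$.

We may assume that $\omega(\delta/4)>\tau$. Choose a lower set $A$ such that the event $\{\bm P-\delta/4\in A,\ \bm P+\delta/4\notin A\}$ has probability at least $\omega(\delta/4)-\tau$. As $A$ is neither empty nor $\R^r$, the function $\psi(\bm p)=\sup\{t:\bm p+t\in A\}$ is finite. It is non-increasing and satisfies $\psi(\bm p-t)=\psi(\bm p)+t$. It is therefore Lipschitz, and its restriction to $(0,1)^r$ belongs to $\Psi_r$. On the above event, $|\psi(\bm P)|\le\delta/4$. Since $2\tau<\delta/4$, the claim follows from~\eqref{eq:lower} with $x=\delta/2$.
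\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
(i) As $\bm P$ does not depend on the $g_j$, we may assume that $T_j=f_j(Z)$. Let $U_j=1-P_j$, so that $T_j=q_j(U_j)$ almost surely. For a lower set $A'$, the set $A=\{\bm u:1-\bm u\notin A'\}$ is also a lower set. It thus suffices to bound the probability of $E=\{\bm U-t\in A,\ \bm U+t\notin A\}$ for every lower set $A$.

Let $b_j=q_j(\eta)$ and $y_j(u)=\log\{q_j(u)-b_j\}$ for $u\in(\eta,1)$. Since $y_j$ is increasing and $t\le\eta$,
\[
\int_{3\eta}^{1-2\eta}\{y_j(u+t)-y_j(u-t)\}\,\dd u\le2t\{y_j(1-\eta)-y_j(2\eta)\}\le2t\Lambda(\eta).
\]
Fix $s>0$, and let $E'$ be the event that, for all $j$, $U_j\in[3\eta,1-2\eta]$ and $y_j(U_j+t)-y_j(U_j-t)\le s$. By Markov's inequality, the complement of $E'$ has probability at most $5r\eta+2rt\Lambda(\eta)/s$.

We use the notation of Lemma~\ref{lem:shift}, in which now $c=c(\eta)$. Let $B$ be the lower set of those $\bm y\in\R^r$ for which $(F_j(b_j+e^{y_j}))_{j\le r}\in A$. Almost surely on $E\cap E'$, we have $Z\in O$, $Y_j(Z)=y_j(U_j)$ and
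\[
\bm Y(Z)-s\le\big(y_j(U_j-t)\big)_{j\le r}\in B,\qquad
\bm Y(Z)+s\ge\big(y_j(U_j+t)\big)_{j\le r}\notin B .
\]
Hence $\bm Y(Z)-s\in B$ and $\bm Y(Z)+s\notin B$. Put $\lambda=\{-\log c(\eta)\}^{1/2}$. As $c(\eta)\le\eta<1/5$, we have $1/4+\lambda/\sqrt\pi\le\lambda$. Lemma~\ref{lem:shift}, applied to $B+s$ and $2s$, gives $\Pr(E\cap E')\le2s\lambda$. Therefore,
\[
\Pr(E)\le5r\eta+2rt\Lambda(\eta)/s+2s\lambda ,
\]
and the choice $s=\{rt\Lambda(\eta)/\lambda\}^{1/2}$ yields~\eqref{eq:anti}.

(ii) By Proposition~\ref{prop:red}(i), part~(i) and Lemma~\ref{lem:semi}, for $2\eps\le\eta<1/5$,
\begin{equation}
\label{eq:eta}
\sup_{\psi\in\Psi_r}\Delta(\psi)\le\eps+5r\eta+4\{2r^{3/2}\eps\log(d\eta^{-5/2})\}^{1/2}\{\log(1/\eta)\}^{1/4}.
\end{equation}
Write the right-hand side of~\eqref{eq:finite} as $20R$ and take $\eta=2\eps$. The right-hand side of~\eqref{eq:eta} is then at most $11r\eps+4\sqrt5R$. If $r\eps\le1$, then $r\eps\le(r\eps)^{1/2}\le R$ and~\eqref{eq:finite} follows. Otherwise $R>1$ and there is nothing to prove.

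(iii) Pass to the limit in~\eqref{eq:eta} with $\eta$ fixed, and then let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Letting $t\downarrow0$ and then $\eta\downarrow0$ in~\eqref{eq:anti} shows that $\omega(t)\to0$. For $\psi\in\Psi_r$ and $x\in\R$, we have $\Pr(W=x)\le\omega_\psi(t)\le\omega(2t)$ for all $t>0$. Hence $W$ has no atoms.

By Proposition~\ref{prop:red}(i), it remains to show that Condition~\ref{cond:acc} holds with some $\delta_n\to0$. The argument is standard (see B\"ucher and Kojadinovic, 2019). Let $\bm Q^{[i]}=\bar{\bm F}(\bm T_n^{[i]})$. As $\bar{\bm F}$ is continuous, $\bm Q^{[0]}\leadsto\bm P$. For a continuous function $g$ on $[0,1]^r$ with $\Ex g(\bm P)=0$, conditional independence and~\eqref{eq:joint} give
\[
\Ex\big([\Ex\{g(\bm Q^{[1]})\mid\bm X_n\}]^2\big)=\Ex\{g(\bm Q^{[1]})g(\bm Q^{[2]})\}\to0 .
\]
Apply this to a countable dense set of such functions. Every subsequence then has a further subsequence along which the conditional law of $\bm Q^{[1]}$ converges weakly to the law of $\bm P$, almost surely. Their Prokhorov distance therefore tends to zero in probability, which provides $\delta_n$.
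\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:check}]
In both parts, we may assume that $\delta<1$.

(i) Let $x=\rho^{-1/(r+1)}>4$ and $m=\lceil x/4\rceil\le x/2$. Cut the $j$th axis into $m$ left-open intervals at the points $F_j^{-1}(i/m)$, $0<i<m$. On each of the resulting $m^r$ boxes, $\bar{\bm F}$ varies by at most $1/m\le\delta$ in maximum norm. Two laws whose d.f.s are within $\rho$ give each box probabilities that differ by at most $2^r\rho$. They can thus be coupled so as to fall in the same box, except with probability at most $(2m)^r\rho\le1/x\le\delta$. Since $\rho\le\delta$, the claim follows.

(ii) By Lemma~\ref{lem:semi} and Markov's inequality, the law of $\bar{\bm F}\{\bm f(Y)\}$ is $\delta$-close to that of $\bm P$ whenever $Y$ can be coupled with $Z$ so that $d^2\Ex|Y-Z|^2\le\delta^3$. For $Y=n^{-1/2}\sum_iX_i$, Theorem~1.1 of Zhai (2018) provides a coupling with $\Ex|Y-Z|^2\le25d\beta^2(1+\log n)^2/n=\delta^4/d^2$, which is enough.

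Given the data, the multiplier sum has the law of $\hat\Sigma^{1/2}Z$, where $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$. Its mean squared distance from $Z$ is $\|\hat\Sigma^{1/2}-I_d\|_F^2\le\|\hat\Sigma-I_d\|_F^2$, in Frobenius norm. The last quantity has expectation at most $\Ex|X_1|^4/n\le\beta^2d/n$. It therefore exceeds $\delta^3/d^2$ with probability at most $d^3\beta^2/(n\delta^3)\le\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(i)]
By Proposition~\ref{prop:red}(ii), it suffices to find reference vectors with $\omega(\delta/4)\to1$. We construct a set of probability close to one within which the $r$ p-values cannot all decrease by $\delta/4$. Let $s$ be the largest integer with $10s2^s\le r$, and put
\[
N=s2^s,\qquad k=4s^2,\qquad m=\lceil N/s^2\rceil,\qquad t=1/(4\sqrt s).
\]
Then $10N\le r\le40N$ and $s=O(\log r)$. Let $Z=(x,y)$ be standard normal in $\R^k\times\R^m$; its dimension is at most $r$ for large $r$. Let $\Phi_+=2\Phi-1$, which is $1$-Lipschitz, and define $\mu$ by $\Phi_+(\mu)=1/2$.

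\emph{Step 1: a covering family.} We use random monotone conjunctions, as in Talagrand (1996). Draw $J_1,\dots,J_N$ independently and uniformly among the subsets of $\{1,\dots,k\}$ of size $s$. Fix $a>0$. By Chebyshev's inequality, the set $\{l:|x_l|\le\mu\}$ has at least $2s^2-as$ elements with probability at least $1-a^{-2}$. In that case, it contains a given $J_i$ with conditional probability at least
\[
\{(2s^2-as-s)/k\}^s\ge2^{-s}e^{-a-1}
\]
for large $s$. It thus contains none of the $J_i$ with probability at most $a^{-2}+\exp(-se^{-a-1})$. As $a$ is arbitrary, this probability tends to zero. By averaging, we can fix deterministic sets $J_i$ such that the seminorms $f_i(x,y)=\max_{l\in J_i}|x_l|$ satisfy $\Pr\{\min_{i\le N}f_i(Z)\le\mu\}\to1$.

\emph{Step 2: the reference vector.} Let $\bm f$ consist of $f_1,\dots,f_N$ and of the seminorms $|y_i+tx_l|$ and $|y_i-tx_l|$, $i\le m$, $l\le k$. For large $s$, there are $N+2km\le10N\le r$ of them, and we repeat some to obtain exactly $r$. Put $\bm T=\bm f(Z)$ and $\bm P(z)=\bar{\bm F}\{\bm f(z)\}$. With $\nu=s^{1/4}m^{-1/2}$, let $S$ be the compact set of points $z=(x,y)$ such that
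\[
\min_{i\le N}f_i(z)\le\mu,\quad\max_l|x_l|\le\sqrt s,\quad
\Big|\frac1m\sum_iy_i^2-1\Big|\le\nu,\quad
\Big|\frac1m\sum_i|y_i|-\sqrt{2/\pi}\Big|\le\nu .
\]
By Step~1, the Gaussian tail bound and Chebyshev's inequality, $\Pr(Z\in S)\to1$.

\emph{Step 3: comparable points of $S$.} For $l\le k$, the quantity
\[
R_l(z)=\frac1m\sum_{i=1}^m\min(|y_i+tx_l|,|y_i-tx_l|)^2=\frac1m\sum_{i=1}^m(|y_i|-t|x_l|)^2
\]
is a non-decreasing function of $\bm f(z)$. On $S$, we have $t|x_l|\le1/4$, and $R_l(z)$ is within $2\nu$ of $g(t|x_l|)$, where $g(u)=1-2\sqrt{2/\pi}\,u+u^2$. Note that $g'\le-1$ on $[0,1/4]$. Hence, if $z,z'\in S$ and $\bm f(z')\ge\bm f(z)$, then
\[
|x_l'|\le|x_l|+\zeta\quad\text{for all }l,\qquad\text{where }\zeta=4\nu/t\le16s^{7/4}N^{-1/2}.
\]
Choose $i\le N$ with $f_i(z)\le\mu$. Since $F_i=\Phi_+^s$ on $[0,\infty)$ and $f_i(z')\le f_i(z)+\zeta$, we get, for large $r$,
\[
P_i(z)-P_i(z')\le(1/2+\zeta)^s-2^{-s}\le4s\zeta2^{-s}\le64s^{15/4}N^{-3/2}<\delta/4 .
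\]
The inequality $\bm P(z')+\delta/4\le\bm P(z)$ would imply $\bm f(z')\ge\bm f(z)$. It is therefore impossible for $z,z'\in S$. Consequently, the closed lower set $A=\{\bm p:\bm p\le\bm P(z)\text{ for some }z\in S\}$ satisfies $\bm P(z')-\delta/4\in A$ and $\bm P(z')+\delta/4\notin A$ for all $z'\in S$. This gives $\omega(\delta/4)\ge\Pr(Z\in S)\to1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(ii)]
We construct two statistics that react to the same rare events but rank them differently. All statements are for large $n$. Fix $\kappa\in(0,1]$ with $\delta\log d\ge\kappa$, and put
\[
N=\lfloor\kappa/(4\delta)\rfloor,\qquad\theta=\delta/100,\qquad a=-\log\theta,\qquad D=\lceil e^{3N}\rceil .
\]
Then $N\theta\to\lambda=\kappa/400$ and $2N+D\le e^{4N}\le d$.

\emph{Step 1: the seminorms.} Take disjoint blocks $x_1,\dots,x_N\in\R^2$ and $y\in\R^D$ of a standard normal vector in $\R^d$. The variables $E_i=|x_i|^2/2$ are standard exponential, and $R=|y|^2/D$ has mean $1$ and variance $2/D$. For a permutation $\sigma$ of $\{1,\dots,N\}$, let
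\[
T_\sigma=\max\Big[R,\ \max_{i\le N}\big\{(1-e^{-\sigma(i)})R+a^{-1}e^{-\sigma(i)}E_i\big\}\Big],
\qquad
V_\sigma=\max_{i\le N}e^{-\sigma(i)}(E_i-a)_+ .
\]
Being a maximum of non-negative quadratic forms, $T_\sigma$ is the square of a non-zero seminorm. It is $1$-Lipschitz in $R$ and equals $1+V_\sigma/a$ when $R=1$. Thus, on $\Omega_0=\{a|R-1|\le e^{-N}/4\}$,
\begin{equation}
\label{eq:TV}
|a(T_\sigma-1)-V_\sigma|\le e^{-N}/4 .
\end{equation}
By Chebyshev's inequality, $\Pr(\Omega_0^c)\le32a^2e^{2N}/D\le\theta$.

\emph{Step 2: their p-values.} Let $\chi(u)=1-(1-\theta)^u$, so that $0\le\chi(u+1)-\chi(u)\le\theta$ for $u\ge0$. For $j\in\{0,\dots,N\}$, let
\[
H(j)=\Pr(V_\sigma>e^{-j})=1-\prod_{l=1}^N\{1-\theta\exp(-e^{l-j})\}.
\]
Comparing the factors with $1-\theta$ for $l\le j$, and with $1$ for $l>j$, we find
\[
|H(j)-\chi(j)|\le\theta\sum_{l\le j}e^{l-j}+\theta\sum_{l>j}e^{j-l}\le3\theta .
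\]
Let $\Omega_i$ be the event that $\Omega_0$ holds, $1\le E_i-a\le2$ and $E_l\le a$ for all $l\ne i$. Suppose that $j=\sigma(i)<N$. By~\eqref{eq:TV}, $a(T_\sigma-1)$ lies in $[3e^{-j}/4,9e^{-j}/4]$ on $\Omega_i$. Apply~\eqref{eq:TV} to an independent copy of $T_\sigma$, and note that $1/2>e^{-1}$ and $5/2<e$. It follows that, on $\Omega_i$, the reference p-value of $T_\sigma$ lies between $H(j-1)-\theta$ and $H(j+1)+\theta$. It is hence within $5\theta$ of $\chi\{\sigma(i)\}$.

\emph{Step 3: the permutation.} Let $\chi_0=\chi(N/4)$, which has a positive limit, and $v=\chi(N/4)\chi(N/2)$. On $[N/4,N/2]$, concavity gives $\chi_0\le\chi\le2\chi_0$, and $\chi'$ varies by a factor of at most $2$. The equation $\chi(u)\chi\{\rho(u)\}=v$ defines a decreasing bijection $\rho$ of this interval, with
\[
|\rho'(u)|=\frac{\chi'(u)\,\chi\{\rho(u)\}}{\chi(u)\,\chi'\{\rho(u)\}}\ge\frac14 .
\]
Let $I$ be the set of multiples of $4$ in $[N/4,N/2]$. The map $i\mapsto\lceil\rho(i)\rceil$ is injective on $I$, and so extends to a permutation $\sigma$. Take $\bm T=(T_{\mathrm{id}},T_\sigma)$. By Step~2, on $\Omega_i$ with $i\in I$, we have $\|\bm P-\bm p^*\|_\infty\le6\theta$, where $\bm p^*=(\chi(i),\chi\{\rho(i)\})$ satisfies $p_1^*p_2^*=v$.

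\emph{Step 4: the excess level.} For $0\le u\le\chi_0$,
\[
v-4\chi_0u\le(p_1^*-u)(p_2^*-u)\le v-\chi_0u .
\]
Use the left inequality with $u=2\tau+6\theta\le0.08\,\delta$ and the right one with $u=\delta-2\tau-6\theta\ge0.92\,\delta$. On $\Omega_i$, $i\in I$, we obtain
\[
(P_1-2\tau)(P_2-2\tau)>v-\chi_0\delta/2>(P_1-\delta+2\tau)(P_2-\delta+2\tau),
\]
all factors being positive. The $\Omega_i$, $i\in I$, are disjoint. Hence~\eqref{eq:lower} with $x=-\log(v-\chi_0\delta/2)$ gives
\[
\Delta^+(\psi)\ge|I|\,\theta(e^{-1}-e^{-2})(1-\theta)^{N-1}\Pr(\Omega_0)-2\delta-2\tau
\to\frac\lambda{16}(e^{-1}-e^{-2})e^{-\lambda}>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
We have to identify the joint law of $(S_C,S_G)$, which is left unspecified in BFK. Let
\[
\B_n(s,\bm u)=\frac1{\sqrt n}\sum_{i=1}^{\lfloor ns\rfloor}\Big[\prod_{j=1}^h\1\{G(X_{i+j-1})\le u_j\}-C(\bm u)\Big],\qquad(s,\bm u)\in[0,1]^{h+1}.
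\]
For a bounded function $z$ on $[0,1]^{h+1}$, put $z^\circ(s,\bm u)=z(s,\bm u)-sz(1,\bm u)$ and
\[
(L_1z)(s,\bm u)=z^\circ(s,\bm u)-\sum_{j=1}^h\dot C_j(\bm u)z^\circ(s,\bm u^{(j)}),
\qquad
(L_2z)(s,x)=z^\circ\big(s,(G(x),1,\dots,1)\big),
\]
where $\bm u^{(j)}$ has $j$th component $u_j$ and all other components equal to one. Since $0\le\dot C_j\le1$, both maps are bounded and linear for the supremum norm.

By Proposition~3.2 of BFK, $\B_n$ converges weakly to a centered Gaussian process $\B$ with continuous paths. By the same result, with $k=\lfloor ns\rfloor$, the process $n^{-3/2}k(n-k)(C_{1:k}-C_{k+1:n})$ equals $L_1\B_n+o_\Pr(1)$ uniformly. The analogous process built from the $G_{k:l}$ equals $L_2\B_n+o_\Pr(1)$, because almost surely $\1(X_i\le x)=\1\{G(X_i)\le G(x)\}$ for all $i$ and $x$. The joint limit of the two processes in Proposition~3.6 of BFK is therefore $(L_1\B,L_2\B)$. Hence $(S_C,S_G)$ has the law of $(f_1(\B)^2,f_2(\B)^2)$, where
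\[
f_1(z)=\sup_{s\in[0,1]}\|(L_1z)(s,\cdot)\|_{L^2(C)},\qquad
f_2(z)=\sup_{s\in[0,1]}\|(L_2z)(s,\cdot)\|_{L^2(G)} .
\]
These are continuous seminorms on the separable Banach space of continuous functions on $[0,1]^{h+1}$. By assumption, neither vanishes almost surely at $\B$. We are thus in the seminorm case, and Lemma~\ref{lem:semi} and Proposition~\ref{prop:main} complete the proof.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bogachev, V.~I. (1998). \emph{Gaussian Measures}. American Mathematical Society.

Borell, C. (2003). The Ehrhard inequality. \emph{C.~R. Math. Acad. Sci. Paris} 337, 663--666.

B\"ucher, A., Y.~Choi, K.~Effertz and S.~Volgushev (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

B\"ucher, A., J.-D. Fermanian and I.~Kojadinovic (2019). Combining cumulative sum change-point detection tests for assessing the stationarity of univariate time series. \emph{J. Time Series Anal.} 40, 124--150. arXiv:1709.02673.

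B\"ucher, A. and I.~Kojadinovic (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. \emph{J. Theoret. Probab.} 32, 1145--1165.

Chernozhukov, V., D.~Chetverikov and K.~Kato (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162, 47--70.

Chernozhukov, V. and Y.~Koike (2026). Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations. arXiv:2612.24214.

Davydov, Yu.~A. and M.~A. Lifshits (1984). The fibering method in some probability problems. \emph{Itogi Nauki i Tekhniki, Teor. Veroyatnost.} 22, 61--157.

Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 281--301.

Hoffmann-J{\o}rgensen, J., L.~A. Shepp and R.~M. Dudley (1979). On the lower tail of Gaussian seminorms. \emph{Ann. Probab.} 7, 319--342.

Kozbur, D. (2021). Dimension-free anticoncentration bounds for Gaussian order statistics with discussion of applications to multiple testing. arXiv:2107.10766.

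Lata{\l}a, R. and D.~Matlak (2017). Royen's proof of the Gaussian correlation inequality. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169, 265--275. Springer.

Liu, Y. and J.~Xie (2020). Cauchy combination test: a powerful test with analytic p-value calculation under arbitrary dependency structures. \emph{J. Amer. Statist. Assoc.} 115, 393--402.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, 169--187. Springer.

Pesarin, F. (2001). \emph{Multivariate Permutation Tests}. Wiley.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48, 139--145.

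Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 423--439.

Talagrand, M. (1996). How much are increasing sets positively correlated? \emph{Combinatorica} 16, 243--258.

Vovk, V. and R.~Wang (2020). Combining p-values via averaging. \emph{Biometrika} 107, 791--808.

Westfall, P.~H. and S.~S. Young (1993). \emph{Resampling-Based Multiple Testing}. Wiley.

Yang, H. and L.~Xue (2026). Asymptotic theory for combining dependent p-values for global hypothesis testing. arXiv:2609.30744.

Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170, 821--845.
\par}

\end{document}
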